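\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\seq}{\sigma_{\mathrm{eq}}}
\newcommand{\smax}{\sigma_{\max}}

\begin{document}

\title{The local entropy of random $K$-SAT at large $K$:\\
dense regions that stable algorithms cannot find}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The local entropy of a configuration is the logarithm of the number of solutions near it. Regions where it is atypically large have been proposed as the reason why some random Constraint Satisfaction Problems are easy, and their break-up as the reason why others are hard. We test this proposal on random $K$-SAT, rigorously and to leading order in large $K$, at clause density $c\,2^K\log K/K$ and Hamming radius $\lambda N/K$, with $c$ and $\lambda$ fixed. In units of $N\log K/K$, the maximal local entropy is
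\[
\max_{J\ge1}\Big\{\frac{\lambda}{J}-c\,\Prob\big(\mathrm{Poisson}(\lambda)>J\big)\Big\}.
\]
We also solve the ensemble reweighted by the local entropy, at diverging inverse temperatures $K^{\eta+o(1)}$. For every $c$ the maximal curve is positive and strictly increasing, including the densities at which low-degree algorithms are known to fail. For every $c>0$ it lies strictly above the equilibrium curve $\max\{0,\lambda-c(1-e^{-\lambda})\}$. At any level between the two curves, the configurations above that level split into exponentially many well-separated clusters, and no stable algorithm finds one of them. This covers bounded-depth message passing and polynomials of degree $o(N)$, and it holds also in the phase where solutions are easy to find.
\end{abstract}

\tableofcontents

\section{Introduction}

Random Constraint Satisfaction Problems (CSPs) usually remain satisfiable well beyond the density at which known algorithms stop working. The equilibrium analysis of these problems describes a uniformly random solution, but a solver need not return such a solution. In the binary perceptron, for example, typical solutions are isolated \cite{GL}, and yet efficient algorithms succeed over a range of densities \cite{ALS}.

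Baldassi, Ingrosso, Lucibello, Saglietti and Zecchina \cite{PRL,EdMC} proposed an explanation based on the \emph{local entropy}, the logarithm of the number of solutions around a reference configuration. In \cite{EdMC} they allowed the reference to be any configuration and used its local entropy as the objective of a local search, called Entropy-driven Monte Carlo (EdMC). They presented this as a method for general CSPs, with random $K$-SAT as the second example. Their picture has three parts. There are sub-dominant regions in which solutions are much denser than at equilibrium. These regions are easy to find, because the local entropy landscape is smooth. They break up at a density $\alpha_U$ close to the one at which solvers fail. For the perceptron the evidence consists of replica computations and simulations, and for $K$-SAT of simulations at $K=4$.

Most later work concerns the perceptron. Efficient algorithms provably reach rare connected clusters at small density \cite{ALS}, stable algorithms cannot reliably find isolated solutions \cite{GHLS}, and the local entropy around solutions with a margin has been analyzed in the symmetric model \cite{BEKZ}. The relation between $\alpha_U$ and the algorithmic threshold is still debated \cite{ALS,Stojnic}. For diluted problems there are cavity computations on atypical solutions and biased measures \cite{DRZ,BDSZ,BRS}, and rigorous results on distances between solutions \cite{MMZ,AC}. To our knowledge, the maximal local entropy of random $K$-SAT had not been determined.

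Random $K$-SAT at large $K$ is a good test case because its algorithmic threshold is known up to a constant factor. Write the clause density as $c\,2^K\log K/K$. For $c<1$ solutions can be found \cite{Fix}, and even sampled \cite{Sampling}, in polynomial time. For $c>1$ the equilibrium measure is shattered \cite{AC}, and above $c\approx4.911$ low-degree polynomial algorithms fail \cite{BH}.

Here we solve the ensemble of \cite{EdMC} in this regime, to leading order in $K$, and find that only the first part of the picture holds. Sub-dominant dense regions exist for every $c>0$. However, their local entropy curve does not break down at any finite $c$, and stable algorithms cannot find them at any $c>0$.

Our upper bounds start from the first-moment functional of Bresler and Huang \cite{BH}. The new step is an exchangeability argument that optimizes it exactly at this order. The matching lower bounds come from a construction in which most variables are spent on satisfying the clauses that would most constrain a small pool of the others.

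Sec.~\ref{sec:setting} defines the ensemble and Sec.~\ref{sec:solution} gives its solution. Sec.~\ref{sec:algorithms} treats the landscape and the algorithms, and Sec.~\ref{sec:discussion} discusses the scope of the results. The longer proofs are in three Appendices.

\subsection{Large deviations analysis of random $K$-SAT}\label{sec:setting}

A random formula $\Phi$ on $N$ variables has $M=\lfloor\alpha N\rfloor$ independent clauses, each made of $K$ independent uniform literals. Let $\Sol\subseteq\{-1,+1\}^N$ be its set of solutions, and let $d$ be the Hamming distance. Logarithms are natural, and $L=\log K$. Except in Theorem~\ref{thm:plateau}, we take
\[
\alpha=c\,\frac{2^KL}{K},\qquad c>0\text{ fixed}.
\]
For a reference configuration $\tx$ and $\lambda>0$, the rescaled local entropy is
\[
s(\tx,\lambda)=\frac{K}{NL}\log\cN(\tx,\lambda),\qquad
\cN(\tx,\lambda)=\#\{x\in\Sol:\ d(x,\tx)\le\lambda N/K\}.
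\]
With no clauses, $s$ would equal $\lambda$ to leading order. As in \cite{EdMC}, we give each reference the weight $\cN(\tx,\lambda)^y$, where $y$ is an inverse temperature, and consider the free entropy
\begin{equation}\label{eq:phi}
\varphi(y,\lambda)=\frac{K}{yNL}\log\Big(2^{-N}\sum_{\tx}\cN(\tx,\lambda)^y\Big),\qquad
\varphi(\infty,\lambda)=\max_{\tx}s(\tx,\lambda).
\end{equation}
Restricting the sum and the maximum to $\tx\in\Sol$ gives the constrained ensemble of \cite{PRL}. We denote its free entropy by $\varphi_{\Sol}$.

The limit $N\to\infty$ is always taken first. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ in this limit. We write $X\rightsquigarrow a$ if, for every $\varepsilon>0$ and every sufficiently large $K$, w.h.p.\ $|X-a|\le\varepsilon$.

\subsection{The large-$K$ solution}\label{sec:solution}

Let $\pi_J=\Prob(\mathrm{Poisson}(\lambda)>J)$, and for $\eta\ge0$ define
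\begin{equation}\label{eq:sigma}
\sigma_\eta=\max\Big\{\lambda-c\pi_0,\ \ \sup_{J\ge1}\Big(\frac{\eta\lambda}{J}-c\pi_J\Big)\Big\},
\end{equation}
where $J$ ranges over the integers. The two extreme cases are
\[
\seq:=\sigma_0=\max\{0,\ \lambda-c(1-e^{-\lambda})\},\qquad
\smax:=\sigma_1=\max_{J\ge1}f_J,\quad f_J=\frac{\lambda}{J}-c\pi_J .
\]

\begin{theorem}\label{thm:main}
Fix $c,\lambda>0$.
\begin{enumerate}
\item[(i)] Let $y=y(K)\in[1,\infty]$ tend to infinity, with $\min\{1,\log y/L\}\to\eta$. Then $\varphi(y,\lambda)\rightsquigarrow\sigma_\eta$ and $\varphi_{\Sol}(y,\lambda)\rightsquigarrow\sigma_\eta$. In particular,
\[
\max_{\tx}s(\tx,\lambda)\rightsquigarrow\smax .
\]
\item[(ii)] The equilibrium average of the number of nearby solutions satisfies
\[
\frac{K}{NL}\log\Big(\frac1{|\Sol|}\sum_{\tx\in\Sol}\cN(\tx,\lambda)\Big)\rightsquigarrow\seq .
\]
\end{enumerate}
\end{theorem}

The integer $J$ has a geometrical meaning. In the regions that we construct to attain $f_J$, only a pool of about $NK^{1/J-1}$ variables is allowed to move. Every clause with at most $J$ true literals in the pool is satisfied by a variable outside it. The solutions counted by the construction lie at distance exactly $\lfloor\lambda N/K\rfloor$ from the reference, so the formula for the maximum also holds with spheres in place of balls.

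The formula can be compared with the findings of \cite{EdMC} for the perceptron. There the curve approaches the $\alpha=0$ curve at small distances, loses its concavity at $\alpha\approx0.75$, and loses its monotonicity at $\alpha_U\approx0.77$. Here the following facts hold for \emph{every} $c>0$.

\begin{enumerate}
\item \emph{Sub-dominant dense regions exist:} $\smax>\seq$ for all $\lambda>0$. Indeed $f_1=\lambda-c\pi_0+c\lambda e^{-\lambda}$, and $f_J>0$ for large $J$. Requiring the reference to be a solution costs nothing at this order.

\item \emph{The curve approaches the $\alpha=0$ curve at small distances}, because $\lambda\ge\smax\ge f_1\ge\lambda-c\lambda^2/2$.

\item \emph{The curve is not concave.} For $\lambda>\max\{1,2c\}$ we have $f_1>\lambda/2\ge f_J$ for all $J\ge2$, and $f_1''=c(\lambda-1)e^{-\lambda}>0$.

\item \emph{The curve is strictly increasing.} Differentiating in $\lambda$ gives $f_J'=1/J-c\,\Prob(\mathrm{Poisson}(\lambda)=J)$, and hence
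\[
f_{J+1}-f_J=-\frac{\lambda}{J+1}\,f_J' .
\]
So a branch has nonnegative slope wherever it is maximal. On a compact interval of positive $\lambda$ only finitely many branches can be maximal, and each is analytic and nonconstant. The branch $f_1$ does lose its monotonicity, at $c=e$, but it is never the maximal one where it decreases.

\item \emph{There are infinitely many first-order transitions.} At fixed $\lambda$, the function $\smax$ is piecewise linear in $c$, and the optimal $J$ diverges as $c\to\infty$.
\end{enumerate}

Thus, on the scale of the algorithmic threshold, loss of concavity would place the onset of hardness at $c=0$, and loss of monotonicity would place it at $c=\infty$.

Since $\cN$ counts solutions in a ball, a break-up of the dense regions would appear as a plateau, a range of radii over which the optimal ball gains no entropy. A plateau does appear when both the density and the radius are larger by a factor of order $L$.

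\begin{theorem}\label{thm:plateau}
Let $\alpha=b\,2^KL^2/K$, and fix $\frac1{2\log2}<\ell_1<\ell_2<b$. For every sufficiently large $K$, w.h.p.
\[
\max_{\tx}\cN(\tx,\ell_1L)\ \le\ \max_{\tx}\cN(\tx,\ell_2L)\ \le\ (N+1)^{2^K}\max_{\tx}\cN(\tx,\ell_1L).
\]
\end{theorem}

\section{The local entropy as an objective function}\label{sec:algorithms}

\subsection{Local maxima}

EdMC uses the soft count $\sum_{x\in\Sol}e^{\gamma x\cdot\tx}$, which is proportional to
\[
Z(\tx)=\sum_{x\in\Sol}\zeta^{d(x,\tx)},\qquad\zeta=e^{-2\gamma}.
\]
In one sense this landscape is always smooth. The computation is elementary, and is close to the one behind Sch\"oning's random walk \cite{Schoening}.

\begin{proposition}\label{prop:smooth}
Consider any satisfiable CSP on binary variables whose constraints involve at most $K\ge2$ variables each. If $e^{2\gamma}>K-1$, then every local maximum of $Z$ is a solution, and steepest ascent on $Z$ reaches a solution within $O_{K,\gamma}(N)$ flips.
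\end{proposition}

\begin{proof}
Suppose that $\tx$ violates a constraint. Every solution differs from $\tx$ on one of its variables. So one of these variables differs from $\tx$ with probability $q\ge1/K$ under the weights $\zeta^{d(x,\tx)}$. Flipping it multiplies $Z$ by
\[
\frac q\zeta+(1-q)\zeta\ \ge\ 1+\frac{(1-\zeta)(1-(K-1)\zeta)}{K\zeta}\ >\ 1 .
\]
The bound on the number of flips follows from $\zeta^N\le Z\le2^N$.
\end{proof}

This makes no use of dense regions, and holds even if the solution is unique. The difficulty of the problem has been moved into the evaluation of $Z$.

\subsection{Shattering above the equilibrium level}

To decide whether the dense regions themselves are easy to reach, we look at the sets
\[
\mathcal D_\sigma(\Phi)=\{\tx:\ s(\tx,\lambda)\ge\sigma\}.
\]
Put $\rho=4L/K$. Join two points of $\mathcal D_\sigma$ if their distance is at most $\rho N$, and call the connected components \emph{clusters}. Distinct clusters are more than $\rho N$ apart.

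\begin{theorem}\label{thm:shatter}
Fix $c,\lambda,\varepsilon>0$ and $\seq<\sigma<\smax$. For every sufficiently large $K$, w.h.p.\ $\mathcal D_\sigma$ has at least $2^{(1-\varepsilon)N}$ points, and each of its clusters is covered by fewer than $K$ balls of radius $\rho N$. In particular, each cluster has at most $\exp(5NL^2/K)$ points.
\end{theorem}

\subsection{Stable algorithms}

An algorithm $\mathcal A$ maps a formula and a random seed to a configuration. Let $\Phi'$ be obtained from $\Phi$ by resampling each clause independently with probability $\tau$. We call $\mathcal A$ \emph{stable} if, for some sequence $\tau=\tau_N$ with $N\tau_N\to\infty$,
\[
d\big(\mathcal A(\Phi),\mathcal A(\Phi')\big)/N\to0\quad\text{in probability},
\]
when the same seed is used twice. There is no restriction on the running time. The two standard examples are the following.

\paragraph{Local algorithms.} Suppose that each output bit depends only on the seed and on a bounded-radius neighborhood of its variable in the factor graph. Taking $\tau=N^{-1/2}$ shows that the algorithm is stable. This includes any bounded number of parallel rounds of Belief Propagation, with or without reinforcement.

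\paragraph{Low-degree polynomials.} Let $g(\Phi)\in\mathbb R^N$ be a sum of terms that each depend on at most $\Delta=o(N)$ clauses, with $\E\|g\|^2=O(N)$. Output $\mathrm{sign}(g_i-u_i)$, where the $u_i$ are uniform on $[-1,1]$. The Efron--Stein decomposition gives $\E\|g(\Phi)-g(\Phi')\|^2\le2\tau\Delta\,\E\|g\|^2$. Taking $\tau=(N\Delta)^{-1/2}$ shows that the algorithm is stable.

\begin{theorem}\label{thm:stable}
Fix $c,\lambda>0$ and $\sigma>\seq$. For every sufficiently large $K$ and every stable algorithm $\mathcal A$,
\[
\lim_{N\to\infty}\Prob\big(s(\mathcal A(\Phi),\lambda)\ge\sigma\big)=0 .
\]
\end{theorem}

The output is not required to be a solution. By Theorem~\ref{thm:main}(ii), the conclusion is that no stable algorithm finds a point with more solutions around it than the average solution has, to leading order in the exponent.

\section{Discussion}\label{sec:discussion}

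In random $K$-SAT at large $K$, the existence of dense regions and the success of algorithms are separate phenomena. For $c\ge5$ the maximal local entropy is positive, strictly increasing and close to the $\alpha=0$ curve at small distances, and yet low-degree algorithms find no solution \cite{BH}. For $c<1$ solutions are easy to find, but the stable algorithms that find them do not land in the sub-dominant regions.

Formula \eqref{eq:sigma} shows why. A stable algorithm can be compared with itself on slightly different instances, whose outputs are about $NL/K$ apart. Choosing a point at that distance provides an entropy of only $O(NL^2/K)$, which corresponds to an inverse temperature $y=K^{o(1)}$. At such temperatures the reweighted ensemble still has the equilibrium value $\sigma_0$. The denser regions appear only when $y$ is a power of $K$.

The results have several limits. Entropies are resolved only to order $NL/K$. Smaller gains are not excluded, and they may well explain the success of EdMC at $K=4$. Nothing here is a statement about the perceptron. Theorem~\ref{thm:stable} does not cover all polynomial-time algorithms, and we do not claim that EdMC itself is stable. We have not shown that an efficient algorithm attains $\seq$ when $c<1$. Finally, we have not located the first plateau between the density scales of Theorems~\ref{thm:main} and~\ref{thm:plateau}.

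\appendix

\section{Details of the large deviations analysis: upper bounds}\label{app:upper}

Throughout the Appendices $K$ is large, $o(1)$ denotes a quantity that tends to zero when $N\to\infty$ and then $K\to\infty$, and $H$ is the Shannon entropy. We set
\[
r=\alpha2^{-K},\qquad D=rK .
\]
Thus $D=cL$, except in Sec.~\ref{app:plateau}.

\subsection{An extremal inequality}

\begin{lemma}\label{lem:extremal}
Let $U_1,U_2,\dots$ be i.i.d.\ with values in $[0,1]$, and let $n$ be an independent $\mathrm{Poisson}(\lambda)$ variable. For every $a>0$,
\[
\lambda\,\E U_1-c\,\Prob(U_1+\dots+U_n>a)\le\sigma_a .
\]
\end{lemma}

\begin{proof}
If $U_1=0$ almost surely, the left side is $0\le\sigma_a$. Otherwise the variable
\[
J=\max\{j\ge0:\ U_1+\dots+U_j\le a\}
\]
is almost surely finite, and the probability in the statement is $\Prob(n>J)=\E\pi_J$.

For $j\ge1$, the event $\{J=j\}$ is invariant under permutations of $U_1,\dots,U_j$, and on this event their sum is at most $a$. Hence $\E[U_1\mid J=j]\le a/j$. Also $\E[U_1\mid J=0]\le1$. The left side is therefore at most an average of the quantities maximized in \eqref{eq:sigma}.
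\end{proof}

\subsection{Entropic and energetic terms}

The decomposition in this subsection follows \cite{BH}. Fix $\tx$ and an integer $y\ge1$. For a tuple $\mathbf x=(x^1,\dots,x^y)$ of configurations, let $R(\mathbf x)$ be the expected number of distinct restrictions of $x^1,\dots,x^y$ to $K$ independent uniform indices. A random clause is violated by some member of the tuple with probability $2^{-K}R(\mathbf x)$. Hence
\begin{equation}\label{eq:energy}
\Prob(x^1,\dots,x^y\in\Sol)\le e^{1-rNR(\mathbf x)} .
\end{equation}

Encode the tuple as a $y\times N$ binary matrix, with a $1$ in position $(i,v)$ when $x^i_v\ne\tx_v$. Its \emph{type} $\mu$ is the empirical distribution of the columns. There are at most $(N+1)^{2^y}$ types, and at most $e^{NH(\mu)}$ tuples have type $\mu$.

Draw $K$ independent columns from $\mu$, and let $B_1,\dots,B_y\in\{0,1\}^K$ be the resulting rows. Call $B_i$ \emph{new} if it differs from all the earlier rows. Let $I_i$ be minus the logarithm of the conditional probability of the observed value of $B_i$, given $B_1,\dots,B_{i-1}$. Then
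\[
KH(\mu)=\sum_i\E I_i,\qquad R(\mathbf x)=\sum_i\Prob(B_i\text{ is new}),
\]
and therefore
\begin{equation}\label{eq:type}
\sum_{\mathbf x\text{ of type }\mu}e^{-rNR(\mathbf x)}\le\exp\Big(\frac NK\sum_{i=1}^yg_i\Big),\qquad
g_i=\E I_i-D\,\Prob(B_i\text{ is new}).
\end{equation}
There are fewer than $y$ earlier rows. So, for any $\Lambda$, the probability that $I_i>\Lambda$ and $B_i$ is not new is at most $ye^{-\Lambda}$. This gives
\begin{equation}\label{eq:gain}
g_i\le\E I_i-D\,\Prob(I_i>\Lambda)+Dye^{-\Lambda}.
\end{equation}

The columns are independent, so $I_i$ is a sum of $K$ i.i.d.\ nonnegative terms. In one column, let $\beta$ be the $i$-th entry, and let $p$ be the conditional probability that $\beta=1$ given the earlier entries. The term of that column is
\[
\iota=\beta\log\frac1p+(1-\beta)\log\frac1{1-p}.
\]
We will use the elementary bound
\begin{equation}\label{eq:trunc}
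q\Big(\log\frac1q-t\Big)_+\le e^{-t-1}\qquad(0<q\le1).
\end{equation}

\begin{lemma}\label{lem:moment}
Let $y=y(K)$ be positive integers with $\limsup\log y/L\le\eta$. Then
\[
\sum_{\mathbf x}e^{-rNR(\mathbf x)}\le\exp\Big(y\,(\sigma_\eta+o(1))\frac{NL}K\Big),
\]
where the sum is over the $y$-tuples in the ball of radius $\lambda N/K$ around $\tx$.
\end{lemma}

\begin{proof}
Fix a type and an index $i$. Since $x^i$ lies in the ball, $\E p=\E\beta\le\lambda/K$. Let $X$ be the sum of $\beta\min\{\iota/L,1\}$ over the $K$ columns. Then $I_i\ge LX$. Using $(1-p)\log\frac1{1-p}\le p$, and \eqref{eq:trunc} with $t=L$, we also have
\[
\E I_i\le L\,\E X+\lambda+1 .
\]
Each column contributes to $X$ with probability at most $\lambda/K$. So $X$ is distributed as $U_1+\dots+U_n$, where the $U_j$ are i.i.d.\ in $[0,1]$ and $n$ is an independent $\mathrm{Binomial}(K,\lambda/K)$ variable. The law of $n$ is within total variation distance $\lambda^2/K$ of $\mathrm{Poisson}(\lambda)$.

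Fix $a>\eta$ and take $\Lambda=aL$ in \eqref{eq:gain}. The last term there tends to zero, and Lemma~\ref{lem:extremal} gives
\[
g_i/L\le\E X-c\,\Prob(X>a)+o(1)\le\sigma_a+o(1),
\]
uniformly in the type and in $i$. Insert this in \eqref{eq:type} and sum over the types, whose number is polynomial in $N$. Since $\sigma_a\le\sigma_\eta+\lambda(a-\eta)$, letting $a\downarrow\eta$ finishes the proof.
\end{proof}

\subsection{Upper bounds in Theorem~\ref{thm:main}}

For part (i), note that $\varphi_{\Sol}\le\varphi$ and that $\varphi$ is nondecreasing in $y$. Put $y'=\min\{\lceil y\rceil,K\}$. By \eqref{eq:energy}, Lemma~\ref{lem:moment} and Markov's inequality, w.h.p.\ $\varphi(y',\lambda)\le\sigma_\eta+o(1)$. This settles the case $y\le K$. If $y>K$, then \eqref{eq:phi} gives
\[
\varphi(y,\lambda)\le\varphi(\infty,\lambda)\le\varphi(K,\lambda)+\frac{\log2}{L},
\]
which settles that case too.

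For part (ii), consider two configurations at distance $\lambda'N/K$, with $\lambda'\le\lambda$. They have $R=2-(1-\lambda'/K)^K\ge2-e^{-\lambda'}$, and there are at most $2^N\exp((\lambda'L+1)N/K)$ such ordered pairs. The function $\lambda'-c(1-e^{-\lambda'})$ is convex and vanishes at $0$, so it is at most $\seq$ on $[0,\lambda]$. By \eqref{eq:energy} and Markov's inequality, w.h.p.
\[
\sum_{\tx\in\Sol}\cN(\tx,\lambda)\le2^Ne^{-rN}\exp\Big((\seq+o(1))\frac{NL}K\Big).
\]
Lemma~\ref{lem:mixed} below gives $|\Sol|\ge2^Ne^{-(1+o(1))rN}$ w.h.p., and the upper bound follows.

\subsection{The plateau: proof of Theorem~\ref{thm:plateau}}\label{app:plateau}

Only the second inequality needs proof. Now $D=bL^2$. Take $y=K$ and $\Lambda=L+\log D$, so that the last term of \eqref{eq:gain} equals $1$. Consider the types of tuples in a ball of radius $\ell_2LN/K$. They satisfy
\[
\E I_i\le KH(\ell_2L/K)\le\ell_2L^2 .
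\]
Call such a type \emph{wide} if $\E I_i>(2\log2)\,\ell_1L$ for every $i$.

We claim that a wide type has $g_i\le-1$ for every $i$. Let $I'$ be the sum of $\min\{\iota,\Lambda\}$ over the columns. Then $I'\le I_i$ and $\mathrm{Var}\,I'\le\Lambda\,\E I'$, and \eqref{eq:trunc} gives $\E I_i\le\E I'+1$. Put $z=\E I'/\Lambda$. Since $(2\log2)\ell_1>1$, we have $z\ge z_0$ for some constant $z_0>1$. Cantelli's inequality gives
\[
\Prob(I_i>\Lambda)\ge q(z):=\frac{(z-1)^2}{(z-1)^2+z},
\]
and $q$ increases to $1$ on $(1,\infty)$. If $z\le\sqrt L$, then $\E I_i=O(L^{3/2})$ while $Dq(z)\ge b\,q(z_0)L^2$. If $z>\sqrt L$, then $\E I_i\le\ell_2L^2$ while $Dq(z)=(b-o(1))L^2$. In both cases the claim follows from \eqref{eq:gain}.

By \eqref{eq:energy} and \eqref{eq:type}, the expected number of pairs formed by a reference and a $K$-tuple of solutions of wide type is at most $2^N(N+1)^{2^K}e^{1-N}$. So w.h.p.\ there are none.

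Let $A$ be the set of solutions in an optimal ball of radius $\ell_2LN/K$. Some type $\mu$ accounts for at least a fraction $(N+1)^{-2^K}$ of $A^K$. It is not wide, so $\E I_i\le(2\log2)\ell_1L$ for some $i$. Fix the other $K-1$ members of the tuple so that at least $(N+1)^{-2^K}|A|$ choices of $x^i\in A$ give type $\mu$.

At each site, guess the $i$-th entry of the column by its more likely value under $\mu$, given the earlier entries. This defines a single configuration. Since $H(p)\ge(2\log2)\min\{p,1-p\}$, its distance from each of those choices of $x^i$ is
\[
N\,\E\min\{p,1-p\}\le\frac{N\,\E I_i}{2K\log2}\le\frac{\ell_1LN}K .
\]
This proves the theorem.\qed

\section{Details of the large deviations analysis: lower bounds}\label{app:lower}

\subsection{Formulas with mixed clause lengths}

We use a variant of the weighted second moment method of Achlioptas and Peres \cite{AP}. Their weights remove the Fourier coefficients of degree one. We allow signed weights and remove those of degree two as well, so that the success probability tends to one.

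\begin{lemma}\label{lem:mixed}
Consider clauses of prescribed lengths $\ell_a\ge5$, with independent uniform literals on $n$ variables, and suppose that $\sum_a2^{-\ell_a}\le n/8$. Put $m_a=2^{\ell_a}-1-\ell_a-\binom{\ell_a}2$. With probability tending to $1$ as $n\to\infty$, uniformly in the lengths, the number of solutions is at least
\[
\frac{2^n}{4n}\exp\Big(-\sum_a\frac1{m_a}\Big).
\]
\end{lemma}

\begin{proof}
Let $\chi_{a,k}(x)$ be $+1$ if the $k$-th literal of clause $a$ is false under $x$, and $-1$ otherwise. Define
\[
h_a(x)=\frac1{m_a}\sum_{S\subseteq[\ell_a],\,|S|\ge3}\ \prod_{k\in S}\chi_{a,k}(x),\qquad W(x)=\prod_a\big(1-h_a(x)\big).
\]
If $x$ violates $a$, then $h_a(x)=1$. So $W$ vanishes outside the set of solutions. The signs of the literals are uniform, so $\E h_a(x)=0$ and $\E W(x)=1$.

If $t=x\cdot x'/n$, then $\E h_a(x)h_a(x')=m_a^{-2}\sum_{|S|\ge3}t^{|S|}$, which has absolute value at most $|t|^3/m_a$. Since $m_a\ge2^{\ell_a-1}$,
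\[
\E W(x)W(x')\le\exp\Big(|t|^3\sum_a\frac1{m_a}\Big)\le e^{n|t|^3/4}.
\]
For uniform $x$ and $x'$, the last quantity tends to $1$ in probability. It is uniformly integrable, because its power $3/2$ is at most $e^{3nt^2/8}$, whose mean is at most $2$. So its mean tends to $1$, and Chebyshev's inequality gives $\sum_xW(x)\ge2^{n-1}$ with probability tending to $1$.

By Markov's inequality, $\sum_xW(x)^2\le n2^n\exp(\sum_a1/m_a)$ with probability at least $1-1/n$. The Cauchy--Schwarz inequality now gives the stated bound on the size of the support of $W$.
\end{proof}

In our applications all lengths are at least $K/2$, so $1/m_a=(1+o(1))2^{-\ell_a}$.

\subsection{Construction of the dense regions}

\begin{proposition}\label{prop:construct}
Fix $c,\lambda>0$ and an integer $J\ge0$. Let $\theta=\theta(K)$ satisfy $\theta\to0$ and $\theta K\to\infty$. Put
\[
w=\pi_J+\sum_{j=0}^J\frac{(\theta K)^j}{j!},\qquad \kappa=\frac{\lambda\log(\theta K)}{L},
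\]
and suppose that $wr\to0$. Then w.h.p.:
\begin{enumerate}
\item[(a)] at least $2^Ne^{-(1+o(1))wrN}$ solutions $\tx$ satisfy $s(\tx,\lambda)\ge\kappa-c\pi_J-o(1)$;
\item[(b)] $\sum_{\tx\in\Sol}\cN(\tx,\lambda)\ge2^Ne^{-(1+o(1))wrN}\exp\big((\kappa-o(1))NL/K\big)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Both conclusions are preserved when clauses are deleted. We may therefore take the number of clauses to be Poisson with mean $\alpha N+N^{2/3}$, which w.h.p.\ exceeds $M$. The formula is then a Poisson process on the set of possible clauses, and its restrictions to disjoint subsets are independent.

Call the first $\lfloor\theta N\rfloor$ variables the \emph{pool}. Each clause has a \emph{pool part} and an \emph{outer part}. Let $\ell_a$ be the length of the outer part of $a$. We reveal the clauses in three groups.

\medskip\noindent\emph{Step 1: clauses that lie mostly in the pool.}
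Call a clause \emph{heavy} if $\ell_a<K/2$, and \emph{light} otherwise. A random clause is heavy with probability at most $2^K\theta^{K/2}$. Since $\theta\to0$, w.h.p.\ there are at most $4^{-K}N$ heavy clauses. By Lemma~\ref{lem:mixed}, w.h.p.\ their pool parts can be satisfied simultaneously.

Let $F$ be the set of pool variables that occur in heavy clauses, so that $|F|\le2^{-K}N$. Fix values on $F$ that satisfy all heavy clauses. From now on we condition on the heavy clauses.

Let $\cT$ be the family of sets of $k=\lfloor\lambda N/K\rfloor$ pool variables outside $F$. From $\binom nk\ge(n/k)^k$ we get
\begin{equation}\label{eq:sizeT}
|\cT|\ge\exp\big((\kappa-o(1))NL/K\big).
\end{equation}
Fix an assignment $z$ of the pool that extends the values on $F$, and fix a set $T_0\in\cT$. Write $z^T$ for $z$ with the variables of $T$ flipped. The \emph{level} of a clause is the number of its pool literals that are true under $z$.

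For an assignment $u$ of the outer variables and $T\in\cT$, let $V_T(u)$ be the set of possible light clauses of level greater than $J$ that are violated by $(z^T,u)$. A random clause is violated by this configuration with probability $2^{-K}$. Given that it is, its level is $\mathrm{Binomial}(K,k/N)$. So the Poisson mass $\nu$ of $V_T(u)$, which by symmetry depends on neither $T$ nor $u$, satisfies
\begin{equation}\label{eq:nu}
\nu\le(\pi_J+o(1))\,rN .
\end{equation}

\medskip\noindent\emph{Step 2: clauses left to the outer variables.}
Let $\cC$ be the set of possible light clauses that have level at most $J$, or whose pool part is violated by $z^{T_0}$. Membership in $\cC$ does not depend on which outer literals the clause contains.

We compute the mean of $\sum2^{-\ell_a}$ over the clauses of the formula that lie in $\cC$. For a single literal, being a true pool literal has weight $\theta/2$. Being a false pool literal or an outer literal has total weight $\theta/2+(1-\theta)/2=1/2$. So the clauses of level at most $J$ contribute at most
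\[
(1+o(1))\,rN\sum_{j\le J}\binom Kj\theta^j .
\]
The other clauses of $\cC$ contribute $\nu$. By Chebyshev's inequality, the sum is w.h.p.\ at most $(1+o(1))wrN$.

Given their pool parts, the outer parts of these clauses are independent and uniform. Let $\mathcal U$ be the set of assignments of the outer variables that satisfy all these outer parts. Since $wr\to0$, Lemma~\ref{lem:mixed} applies, and w.h.p.
\begin{equation}\label{eq:sizeU}
|\mathcal U|\ge2^{N-\lfloor\theta N\rfloor}e^{-(1+o(1))wrN}.
\end{equation}
For $u\in\mathcal U$, both $(z,u)$ and $(z^{T_0},u)$ are solutions of the whole formula. Indeed, a light clause whose pool part is violated by $z$ or by $z^{T_0}$ lies in $\cC$.

\medskip\noindent\emph{Step 3: the remaining clauses.}
Condition on the clauses in $\cC$, and fix $u\in\mathcal U$. The configuration $(z^T,u)$ is a solution exactly when the formula has no clause in $V_T(u)$. Let $Y$ be the number of such $T\in\cT$, so that $\cN((z,u),\lambda)\ge Y$.

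Inside $\bigcup_TV_T(u)$, the set $\cC$ coincides with $V_{T_0}(u)$, and the formula has no clause there. So on this union the formula is distributed as the Poisson process conditioned to avoid $V_{T_0}(u)$.

We now apply the usual planting inequality (see e.g.\ \cite{AC}). Let $\Prob_0$ be the unconditioned law. All members of $\cT$ are equivalent under the signed permutations of the pool that preserve $z$ and fix $F$. Hence, for any $t>0$,
\[
|\cT|\,e^{-\nu}\,\Prob_0\big(Y\le t\mid V_{T_0}(u)\text{ is avoided}\big)
=\E_0\big[Y\mathbf 1\{Y\le t\}\big]\le t .
\]
Take $t=|\cT|e^{-\nu}/N$. By \eqref{eq:sizeT} and \eqref{eq:nu}, with conditional probability at least $1-1/N$,
\begin{equation}\label{eq:good}
s\big((z,u),\lambda\big)\ge\kappa-c\pi_J-o(1).
\end{equation}

\medskip\noindent\emph{Step 4: counting.}
Call $(z,T_0)$ \emph{successful} if \eqref{eq:sizeU} holds and at least half of the $u\in\mathcal U$ satisfy \eqref{eq:good}. By Steps 2 and 3 and Markov's inequality, each pair is successful w.h.p., uniformly in the pair. By Markov's inequality again, w.h.p.\ at least half of the pairs are successful.

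There are $2^{\lfloor\theta N\rfloor-|F|}$ choices of $z$, and at least half of them belong to a successful pair. Counting the references $(z,u)$ gives (a). Counting the ordered pairs of solutions $\big((z,u),(z^{T_0},u)\big)$ and using \eqref{eq:sizeT} gives (b).
\end{proof}

\subsection{Lower bounds in Theorem~\ref{thm:main}}

Since $r=cL/K$, Proposition~\ref{prop:construct}(a) gives, w.h.p.,
\[
\varphi(y,\lambda)\ge\varphi_{\Sol}(y,\lambda)\ge\max\{0,\ \kappa-c\pi_J\}-\frac{2cw}y-o(1).
\]
The value $0$ appears because every solution has $s\ge0$.

First take $J=0$ and $\theta=1/L$. Then $w=2-e^{-\lambda}$ and $\kappa\to\lambda$. As $y\to\infty$, we obtain the lower bound $\sigma_0$.

Next, if $\eta>0$, fix $J\ge1$ and $0<\eta'<\eta$, and take $\theta K=K^{\eta'/J}$. Then $w=O(K^{\eta'})$, so $wr\to0$ and $w/y\to0$, and $\kappa=\eta'\lambda/J$. Letting $\eta'\uparrow\eta$ and taking the supremum over $J$ proves part (i).

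For part (ii), use Proposition~\ref{prop:construct}(b) with $J=0$ and $\theta=1/L$. By \eqref{eq:energy} and Markov's inequality, w.h.p.\ $|\Sol|\le N2^Ne^{-rN}$. So the equilibrium average is at least
\[
\exp\Big(\big(\lambda-c(1-e^{-\lambda})-o(1)\big)\frac{NL}K\Big).
\]
It is also at least $1$. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Shattering and stable algorithms}\label{app:ogp}

The argument is an overlap gap property \cite{GS}, in the ladder form used in \cite{Wein,BH}.

\subsection{A forbidden structure}

Let $\Phi_0,\dots,\Phi_n$, with $0\le n\le N$, be the sequence that starts from a random formula and resamples each clause independently with probability $\tau>0$ at every step. Put $n_0=\lceil4L/\tau\rceil$, and recall that $\rho=4L/K$.

A \emph{ladder} is a sequence $(t_1,\tx^1),\dots,(t_K,\tx^K)$ of times and configurations such that:
\begin{enumerate}
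\item each $\tx^j$ with $j\ge2$ is within distance $2\rho N$ of an earlier configuration of the sequence;
\item for all $j\ne j'$, either $d(\tx^j,\tx^{j'})>\rho N$ or $|t_j-t_{j'}|\ge n_0$.
\end{enumerate}
The ladder is \emph{dense} if $\tx^j\in\mathcal D_\sigma(\Phi_{t_j})$ for every $j$.

\begin{lemma}\label{lem:ladder}
Fix $c,\lambda>0$ and $\sigma>\seq$. If $K$ is large and $N$ is large in terms of $K$, then a dense ladder exists with probability at most $e^{-N}$, uniformly in $n$ and $\tau$.
\end{lemma}

\begin{proof}
Take $y=\lceil L^2\rceil$ and fix a ladder. For each $j$, choose a $y$-tuple $\mathbf x^j$ in the ball of radius $\lambda N/K$ around $\tx^j$.

Consider one of the $M$ clause positions. Let $x$ and $x'$ be members of $\mathbf x^j$ and $\mathbf x^{j'}$, with $j\ne j'$. The probability that $x$ violates this clause at time $t_j$ and $x'$ violates it at time $t_{j'}$ is at most
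\[
2^{-K}\Big[(1-\tau)^{|t_j-t_{j'}|}\Big(1-\frac{d(x,x')}N\Big)^K+2^{-K}\Big]
\le2^{-K}\big[e^{2\lambda}K^{-4}+2^{-K}\big]\le2^{-K}K^{-3},
\]
by property 2. There are at most $(Ky)^2$ such pairs. By the Bonferroni inequality, the probability that some member of some $\mathbf x^j$ violates the clause at time $t_j$ is at least
\[
2^{-K}\Big(\sum_jR(\mathbf x^j)-\frac{y^2}K\Big).
\]

The clause positions are independent, and $ry^2/K\le1$. Sum over the tuples and apply Lemma~\ref{lem:moment} with $\eta=0$. Writing $\cN_t$ for the count in $\Phi_t$, we get
\[
\E\prod_{j=1}^K\cN_{t_j}(\tx^j,\lambda)^y
\le e^{1+N}\prod_{j=1}^K\sum_{\mathbf x^j}e^{-rNR(\mathbf x^j)}
\le\exp\big(y(\seq+o(1))NL\big).
\]
If the ladder is dense, the product is at least $e^{y\sigma NL}$. By Markov's inequality, this has probability at most $\exp(-\frac12(\sigma-\seq)NL^3)$.

A ball of radius $2\rho N$ has at most $\exp(8NL^2/K)$ points. By property 1, the number of ladders is at most
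\[
(N+1)^K\,2^N\big(Ke^{8NL^2/K}\big)^K\le e^{9NL^2}.
\]
A union bound finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:shatter}}

Choose $J\ge1$ and $0<\eta'<1$ such that $\eta'\lambda/J-c\pi_J>\sigma$. Proposition~\ref{prop:construct}(a), with $\theta K=K^{\eta'/J}$, gives $|\mathcal D_\sigma|\ge2^{(1-\varepsilon)N}$ w.h.p.

By Lemma~\ref{lem:ladder} with $n=0$, w.h.p.\ there is no dense ladder. Take a cluster and select one of its points. As long as the balls of radius $\rho N$ around the selected points do not cover the cluster, connectivity provides an uncovered point joined to a covered one, and we select it. It is more than $\rho N$ from all the points selected before, and within $2\rho N$ of one of them. Any $K$ points selected in this way would form a dense ladder, so the process stops with fewer than $K$ balls.

Each ball has at most $\exp(4NL^2/K)$ points, which gives the bound on the size of a cluster.\qed

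\subsection{Proof of Theorem~\ref{thm:stable}}

We use the positivity argument of Huang and Sellke \cite{HS}. Suppose that $\mathcal A(\Phi)\in\mathcal D_\sigma(\Phi)$ with probability at least $\delta>0$ for infinitely many $N$. Take $\tau$ from the definition of stability. Let $G$ be the event that $\mathcal A$ succeeds on both $\Phi$ and $\Phi'$, and that its two outputs are within distance $\rho N$.

The resampling operator is a tensor product of operators $(1-\tau)\mathrm{Id}+\tau\E$, so it is positive semidefinite. For a fixed seed, the probability of succeeding twice is therefore at least the square of the probability of succeeding once. Averaging over the seed and using stability, we get $\Prob(G)\ge\delta^2/2$ for infinitely many $N$. For each such $N$, fix a seed for which this inequality holds.

The operator $Qg(\Phi)=\E[\mathbf 1_G\,g(\Phi')\mid\Phi]$ is self-adjoint. Take $n=2K^2n_0$, which is $o(N)$ because $N\tau\to\infty$. Since $n$ is even, the spectral theorem and Jensen's inequality give
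\[
\Prob\big(G\text{ holds for every consecutive pair in }\Phi_0,\dots,\Phi_n\big)
=\langle1,Q^n1\rangle\ge\langle1,Q1\rangle^n\ge(\delta^2/2)^n .
\]
For large $N$ this exceeds $e^{-N}$. We show that on this event there is a dense ladder, which contradicts Lemma~\ref{lem:ladder}.

Scan the outputs $\mathcal A(\Phi_0),\dots,\mathcal A(\Phi_n)$ in order, and select each one that is more than $\rho N$ from all those selected before. Consecutive outputs are within $\rho N$ of each other, so every selected output after the first is within $2\rho N$ of an earlier selected one. If $K$ outputs are selected, they form a dense ladder.

Otherwise, fewer than $K$ balls of radius $\rho N$ cover all the outputs. Among the times $0,n_0,\dots,K^2n_0$, some $K$ then have their outputs in the same ball. These outputs are within $2\rho N$ of each other and their times are at least $n_0$ apart, so they form a dense ladder.\qed

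\end{document}
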